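# Dynamic Pricing at a Generic Cost: Faster Rates and Adaptation Without Self-Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of dynamic pricing is of order $T^{2/3}$ for arbitrary demand and $T^{\frac{\beta+1}{2\beta+1}}$ for $\beta$-Hölder demand, and the second rate cannot be attained without knowing $\beta$. We show that these conclusions depend on demand being matched to the seller's exact marginal cost. We keep the demand function worst-case and average the regret over a range of costs, with the cost known and constant throughout the horizon. Up to logarithms, the optimal regret becomes $T^{3/5}$ for arbitrary valuation distributions and $\sqrt T$ for valuation densities of bounded variation. It is also $\sqrt T$ for every $\beta\ge2$ and any fixed number of products, under a nondegeneracy condition that permits many modes. One policy, with no knowledge of the smoothness and no self-similarity assumption, beats the known-$\beta$ minimax rate for every $\beta>1$. Matching lower bounds give the dependence on the cost range and the remaining price of adaptation for $1\le\beta\le2$.

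## 1 INTRODUCTION

A seller who does not know the demand function must learn it while earning from it. If the profit curve has a single well-curved peak, regret of order $\sqrt T$ is attainable. Without a shape assumption, the optimal regret is of order $T^{2/3}$ (Kleinberg and Leighton, 2003), or $T^{\frac{\beta+1}{2\beta+1}}$ for $\beta$-Hölder demand (Wang et al., 2021). Ye and Jiang (2023) showed that no policy attains the latter rate at two smoothness levels at once. They recovered adaptivity by assuming self-similarity, a lower bound on the roughness of demand. This condition is hard to verify, and it excludes even linear demand when $\beta>1$.

The hard instances in these papers hide a small bump in an almost flat profit curve. A seller with marginal cost $c$ earns $(p-c)f(p)$, and a curve that is flat at one cost is tilted at the others. Cost is set by suppliers and demand by customers, so there is little reason to expect such a match. This raises a question.

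*For a worst-case demand function, how hard is pricing at a typical cost, and does the seller still need to know the smoothness?*

We answer it by fixing $f$ first and averaging regret over an interval of costs of width $\sigma$. The table gives the exponents of $T$ for fixed $\sigma$. The first three rows concern one product, and the last concerns $d$ products.

| Demand class | Worst cost, class known | Generic cost, class known | Generic cost, one untuned policy |
|---|---|---|---|
| Any valuation distribution | $2/3$ | $3/5$ | $2/3$ |
| Hölder, $1\le\beta\le2$ | $\frac{\beta+1}{2\beta+1}$ | $\frac{\beta+2}{3\beta+2}$ | $\frac{2}{\beta+2}$ |
| Density of bounded variation | $2/3$ | $1/2$ | $1/2$ |
| Hölder, $\beta\ge2$ | $\frac{\beta+d}{2\beta+d}$ | $1/2$ | $1/2$ |

The paper makes three contributions.

- **Few Near-Optimal Prices.** We bound the second moment, over costs, of the number of near-optimal prices. The bound uses no continuity or concavity. It supplies the margin condition that earlier work had to assume.
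- **Adaptation Without Self-Similarity.** A beam search over prices attains the last column with $T$ as its only tuning input. It estimates no smoothness parameter and fits no local polynomials.
- **Matching Lower Bounds.** The middle column is optimal. No policy with $\widetilde O(\sqrt T)$ regret on smooth demand can improve the last column. For $\beta\le2$ our bounds are also tight in $\sigma$, and they return the classical rates as $\sigma\to0$.

**Organization and Notation.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the counting theorem and the lower bounds. Section 5 gives the policy and its analysis, and Section 6 concludes. The remaining proofs are in the appendices.

We write $\|\cdot\|$ for the maximum norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d,p_{\min},\beta,L,\kappa$, which are defined below. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log T$.

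## 2 RELATED LITERATURE

**Dynamic Pricing with Demand Learning.** Regret $\sqrt T$ is optimal for parametric demand (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). Kleinberg and Leighton (2003) attain it, up to logarithms, under a unique nondegenerate maximum. Wang et al. (2021) treat multimodal revenue with known smoothness. Ye and Jiang (2023) and Gong and Zhang (2025) adapt to smoothness through self-similarity. In contextual pricing, Gong et al. (2026) study multimodal revenue, and Chai et al. (2026) exploit features that vary across customers. Our model has no such variation, since every period presents the same problem.

**Continuum-Armed Bandit Problems.** The Hölder rate in dimension $d$ is $T^{\frac{\beta+d}{2\beta+d}}$ (Liu et al., 2021). Adaptation has a polynomial price (Locatelli and Carpentier, 2018; Hadiji, 2019), which self-similarity removes (Cai and Pu, 2022; see also Gur et al., 2022). We follow Hadiji in indexing trade-offs by an exploration budget.

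With known smoothness, a near-optimality dimension $z$ gives regret $T^{\frac{1+z}{2+z}}$ (Auer et al., 2007; Kleinberg et al., 2008). Bull (2015) and Combes and Proutière (2014) obtain $\widetilde O(\sqrt T)$ without knowing the smoothness, by assuming well-behaved maxima. We derive the value of $z$ rather than assume it. Our policy combines successive elimination (Even-Dar et al., 2006) with rank-based tree search, which Bartlett et al. (2019) used for simple regret.

**Smoothed Analysis.** Our criterion follows Spielman and Teng (2004). Random linear terms are known to isolate the optimum of discrete problems (Beier and Vöcking, 2006). Generic quadratic growth under linear perturbation is a classical consequence of Alexandrov's theorem, but we need a bound that is uniform over functions. To obtain one, we use the volume argument for the logarithmic Laplace transform found in Klartag (2006). Smoothed analyses of contextual bandits (Kannan et al., 2018) draw a fresh perturbation every period, whereas we draw only one.

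## 3 PRELIMINARIES

**Problem Description.** There are $d$ products. In period $t\le T$ the seller posts $p_t\in\mathcal P=[p_{\min},1]^d$, where $0<p_{\min}<1$. She observes a nonnegative demand vector whose coordinates sum to at most one and whose conditional mean is $f(p_t)$.

Put $w=1-p_{\min}$ and let $0<\sigma\le\frac12\min(p_{\min},w)$. The cost vector $c\in[0,\sigma]^d$ is known and constant. Define the expected profit, the optimal profit and the gap by
$$r_c(p)=(p-c)\cdot f(p),\qquad V(c)=\sup_{p\in\mathcal P}r_c(p),\qquad \Delta_c(p)=V(c)-r_c(p).$$
Realized profits lie in $[0,1]$.

**Definition 1 (Responsive Demand).** The function $f$ is *$\kappa$-responsive* if, for all $c\in[0,\sigma]^d$ and $p,p'\in\mathcal P$,
$$\kappa\|p-p'\|\le\|f(p)-f(p')\|+\Delta_c(p)+\Delta_c(p').\tag{1}$$

This says that two distant near-optimal prices sell different quantities. It permits flat profit curves and any number of modes. For one product, it only requires that the product sells.

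**Lemma 1.** *The function $f$ is $\kappa$-responsive in each of the following cases.*

*(a) $d=1$ and $f(p_{\min})\ge2\kappa/p_{\min}$.*

*(b) $\|f(p)-f(p')\|\ge\kappa\|p-p'\|$ for all $p,p'$.*

*(c) A customer with values $(v_1,\dots,v_d)$, drawn from an arbitrary joint law, chooses $i\in\{0,\dots,d\}$ to maximize $v_i-p_i$. Here $v_0=p_0=0$, ties follow a fixed order, and $f_i\ge d^2\kappa$ on $\mathcal P$ for each product $i$.*

The proof is in Appendix A.1.

**Definition 2 (Demand Classes).**

- $\mathcal M$ consists of all functions $f(p)=\mathbb P(v\ge p)$ with $d=1$. No other condition is imposed.
- $\mathcal H_\beta$, for $\beta\ge1$, consists of the $\kappa$-responsive functions whose partial derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $L$, with those of order $k$ being $(\beta-k)$-Hölder with constant $L$.
- $\mathcal V$ consists of the $\kappa$-responsive, $L$-Lipschitz functions with $d=1$ whose derivative has total variation at most $L$.

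In each class an optimal price exists. It need not be unique.

**Policy and Regret.** A policy $\pi$ maps the cost and the history to a possibly random price. Its regret and its cost-averaged regret are
$$R^\pi(f,c)=\mathbb E\sum_{t=1}^T\Delta_c(p_t),\qquad \bar R^\pi(f)=\mathbb E_c\,R^\pi(f,c),$$
where $c$ is uniform on $[0,\sigma]^d$. We study $\sup_f\bar R^\pi(f)$. The demand function may depend on $\pi$, $T$ and $\sigma$, but not on $c$. The classical problem is $c=0$.

Our bounds use the following functions of a budget $B\ge1$. For $1\le\beta\le2$, set $z=d\left(\frac1\beta-\frac12\right)$ and
$$\rho_{\mathcal H_\beta}(B)=\min\Big\{B^{-\frac{\beta}{\beta+d}},\ (\sigma^{d/2}B)^{-\frac1{1+z}}\Big\}.$$
For the other two classes, set
$$\rho_{\mathcal M}(B)=\min\big\{B^{-1/2},(\sigma^{1/2}B)^{-2/3}\big\},\qquad \rho_{\mathcal V}(B)=\min\big\{B^{-1/2},(\sigma B)^{-1}\big\}.$$

## 4 ADAPTIVITY AT A GENERIC COST

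### 4.1 Counting Near-Optimal Prices

Let $G_j$ be the regular grid on $\mathcal P$ with spacing $h_j=w2^{-j}$, including the boundary. Write
$$N_j(\epsilon,c)=\#\{p\in G_j:\Delta_c(p)\le\epsilon\}.$$
At a particular cost, every grid point may be near-optimal. On average, there are no more such points than a quadratic peak of curvature $\sigma$ would have.

**Theorem 1.** *Let $f$ be $\kappa$-responsive and let $0<\epsilon\le Ah_j$. Then*
$$\mathbb E_c\,N_j(\epsilon,c)^2\le C\Big(1+\frac{\epsilon}{\sigma h_j^2}\Big)^d,$$
*where $C$ depends only on $d,\kappa,A$.*

*Proof.* Write $h=h_j$. Define
$$\Phi(c)=\epsilon^2\log\sum_{p\in G_j}e^{r_c(p)/\epsilon}+\frac{h^2}{24}\sum_{i=1}^dc_i^2,\qquad Z(c)=\sum_{p\in G_j}e^{-\Delta_c(p)/\epsilon}.$$
Then $Z(c)\ge N_j(\epsilon,c)/e$. Let $P$ equal $p\in G_j$ with probability $e^{-\Delta_c(p)/\epsilon}/Z(c)$. Let $U$ be independent and uniform on $[-h/2,h/2]^d$, and put $Y=f(P)+U$. Differentiating gives
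$$\nabla\Phi(c)=-\epsilon\,\mathbb Ef(P)+\frac{h^2}{12}c,\qquad \nabla^2\Phi(c)=\operatorname{Cov}(Y).$$

We first bound the density of $Y$. Fix $y\in\mathbb R^d$ and an integer $t\ge1$. Consider the grid points with $\|f(p)-y\|\le h/2$ and $\Delta_c(p)\le t\epsilon$. By (1), they lie within $(1+2tA)h/\kappa$ of one another. Hence the density of $Y$ is at most
$$\frac1{Z(c)h^d}\sum_{t\ge1}e^{-(t-1)}\Big(1+\frac{1+2tA}{\kappa}\Big)^d=\frac{C_1}{Z(c)h^d}.$$

A density bounded by $M$ has entropy at least $-\log M$. The Gaussian maximizes entropy for a given covariance, so such a density has covariance determinant at least $(2\pi e)^{-d}M^{-2}$. Therefore
$$N_j(\epsilon,c)^2h^{2d}\le C_2\det\nabla^2\Phi(c).$$

The function $\Phi$ is smooth and strictly convex. Its gradient maps $[0,\sigma]^d$ injectively into a cube of side $\epsilon+\sigma h^2$. By change of variables,
$$\int_{[0,\sigma]^d}\det\nabla^2\Phi(c)\,dc\le(\epsilon+\sigma h^2)^d.$$
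Dividing by $\sigma^dh^{2d}$ completes the proof. ∎

### 4.2 Lower Bound

A generic cost does not remove all nonparametric difficulty. A hard instance must now be hard for a constant fraction of costs at once, and such instances exist.

**Theorem 2 (Lower Bound).** *Let $L$ be large enough and $\kappa$ small enough, in terms of $d,p_{\min},\beta$.*

*(a) Let $\mathcal F$ be $\mathcal M$, $\mathcal V$, or $\mathcal H_\beta$ with $1\le\beta\le2$. For each $B\ge1$ there is an infinitely differentiable $f^0\in\mathcal F$ such that, for every policy,*
$$\bar R^\pi(f^0)\le B\quad\Longrightarrow\quad\sup_{f\in\mathcal F}\bar R^\pi(f)\gtrsim T\rho_{\mathcal F}(B).$$
*Each derivative of $f^0$ is bounded independently of $B$, $\sigma$ and $T$.*

*(b) For every $\beta\ge1$ and all large $T$, every policy has $\sup_{f\in\mathcal H_\beta}\bar R^\pi(f)\gtrsim\sqrt T$.*

For part (a), we choose $f^0$ so that its optimal price moves across $\mathcal P$ as the cost varies. We divide $\mathcal P$ into blocks the size of a near-optimal region and hide a bump in every block. Whatever the cost, one bump is worth finding. The proof is in Appendices A.2 and A.3.

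## 5 ALGORITHM AND REGRET ANALYSIS

### 5.1 Algorithm Description

The Beam-Search Pricing policy (`BSP`) works in phases of increasing accuracy. Each phase descends the grids and refines only the best-ranked prices. Ranking requires no bound on approximation error, so smoothness is not an input. A list of past winners allows poor prices to be dropped quickly.

Let $J=\lceil\log_2T\rceil$, $\epsilon_i=2^{-i}$ and $n_i=\lceil2\cdot4^i\ln T\rceil$. The *children* of $p\in G_j$ are the points of $(p+\{0,h_{j+1}\}^d)\cap\mathcal P$.

> **Algorithm 1: `Race`$(S_0,k)$**
>
> For $i=0,\dots,k$:
> 1. Post each $p\in S_i$ for $n_i$ periods. Overwrite $\hat r(p)$ with the average profit in these periods.
> 2. Set $S_{i+1}=\{p\in S_i:\hat r(p)\ge\max_{S_i}\hat r-4\epsilon_i\}$.
>
> Return the latest value $\hat r(p)$ for every $p\in S_0$.

> **Algorithm 2: `BSP`$(B)$**
>
> Set $I=\emptyset$. For phases $k=0,1,\dots$, until period $T$, set $A_0=G_0$ and do the following for $j=0,\dots,J$:
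> 1. Run `Race`$(A_j\cup I,k)$.
> 2. Add to $I$ a price in $A_j\cup I$ with the largest $\hat r$.
> 3. Keep the $\lceil B\epsilon_k\rceil$ prices in $A_j$ with the largest $\hat r$, or all of them if there are fewer.
> 4. Let $A_{j+1}$ be the set of children of the kept prices.

The default budget is $B=\sqrt T$.

### 5.2 Accuracy of the Search

Fix $f$, $c$ and an optimal price $p^*$. Let $p^j$ be $p^*$ rounded down to $G_j$ in each coordinate, so that $p^{j+1}$ is a child of $p^j$. Put $\delta_j=\Delta_c(p^j)$ and define
$$K(\epsilon,c)=\max_{j\le J:\ \delta_j>\epsilon}N_j(4\delta_j,c),\qquad \epsilon^*(c)=\inf\{\epsilon>\delta_J:K(\epsilon,c)\le B\epsilon\}.$$
An empty maximum is zero. The number $K(\epsilon,c)$ is a beam width that suffices to follow $p^*$ down to accuracy $\epsilon$.

**Theorem 3.** *For $\sqrt T\le B\le T$, `BSP`$(B)$ satisfies*
$$R(f,c)\le O(B\log^5T)+8T\epsilon^*(c).$$

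The proof is in Appendix B. It uses no regularity of $f$.

### 5.3 Regret Analysis

**Theorem 4.** *Let $\sqrt T\le B\le T$. Simultaneously for $\mathcal F=\mathcal M$, $\mathcal F=\mathcal V$ and $\mathcal F=\mathcal H_\beta$ with $1\le\beta\le2$, and for all $\sigma,L,\kappa$, `BSP`$(B)$ satisfies*
$$\sup_{f\in\mathcal F}\bar R(f)=\widetilde O\big(B+T\rho_{\mathcal F}(B)\big).$$
*The bound for $\beta=2$ also holds for every $\beta>2$.*

*Proof.* By Theorem 3, it suffices to show that $\mathbb E_c\,\epsilon^*=\widetilde O(1/T+\rho_{\mathcal F}(B))$.

**Hölder demand.** We have $\delta_j\le Ah_j^\beta$ for a constant $A$. For $\beta=1$ this is the Lipschitz property. For $\beta>1$, rounding does not move a boundary coordinate of $p^*$, and the partial derivatives of $r_c$ in the other coordinates vanish at $p^*$. The bound then follows from Taylor's theorem.

Define
$$X(c)=\sum_{j\le J}\sigma^{d/2}h_j^{\beta z}\,N_j(4Ah_j^\beta,c).$$
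Since $\beta z=d(2-\beta)/2$, Theorem 1 gives $\mathbb E_cX\lesssim\log T$. If $\delta_j>\epsilon$, then $h_j^\beta>\epsilon/A$. Using also $|G_j|\lesssim h_j^{-d}$, we obtain
$$K(\epsilon,c)\lesssim\min\big\{\epsilon^{-d/\beta},\ X(c)\sigma^{-d/2}\epsilon^{-z}\big\}.\tag{2}$$
Consequently,
$$\epsilon^*(c)\lesssim\frac1T+\min\Big\{B^{-\frac\beta{\beta+d}},\ \Big(\frac{X(c)}{\sigma^{d/2}B}\Big)^{\frac1{1+z}}\Big\}.$$
Since $z\ge0$, Jensen's inequality finishes this case. For $\beta>2$, the class is contained in $\mathcal H_2$ after $L$ is multiplied by a constant.

**Arbitrary valuation distributions.** Suppose first that $f(p_{\min})=1$. Then $f$ is responsive by Lemma 1(a). Monotonicity gives $r_c(p^j)\ge(p^j-c)f(p^*)$, so $\delta_j\le h_j$. Thus (2) holds with $d=\beta=1$.

A general nonzero $f\in\mathcal M$ equals $\lambda\tilde f$, where $0<\lambda\le1$ and $\tilde f(p_{\min})=1$. All gaps scale by $\lambda$, so $K_f(\epsilon,c)=K_{\tilde f}(\epsilon/\lambda,c)\le K_{\tilde f}(\epsilon,c)$. The same bound follows.

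**Bounded variation.** The Lipschitz case already gives $\epsilon^*\lesssim B^{-1/2}$. For the other bound, fix $j$ and write $h=h_j$. For an open cell $Q=(a,a+h)$ of the grid, let $\mu(Q)$ be the variation of $f'$ on $Q$, and put
$$\eta_Q=h\big(2Lh+\mu(Q)\big).$$
Then $\sum_Q\eta_Q\le3Lh$.

If $\delta_j>0$, then $p^*$ lies in one such cell and $p^j=a$. Zero lies between the one-sided derivatives of $r_c$ at $p^*$. Hence $|r_c'|\le2Lh+\mu(Q)$ on $Q$, and $\delta_j\le\eta_Q$.

There are $O(1)$ grid points within $30Lh/\kappa$ of $a$. For a more distant grid point $p$, consider the event
$$\{c:\ \Delta_c(a)\le\eta_Q,\ \Delta_c(p)\le4\eta_Q\}.$$
If it is nonempty, (1) gives $|f(p)-f(a)|\ge\kappa|p-a|/2$. On this event, $r_c(p)-r_c(a)$ lies in an interval of length $5\eta_Q$. This difference is affine in $c$ with slope $f(a)-f(p)$. The event therefore has probability at most $10\eta_Q/(\kappa\sigma|p-a|)$.

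Summing over $p$ and then over $Q$ gives
$$\mathbb E_c\big[N_j(4\delta_j,c)\mathbf 1\{\delta_j>0\}\big]\lesssim1+\sum_Q\frac{\eta_Q\log T}{\sigma h}\lesssim\frac{\log T}{\sigma}.$$
Finally, $\epsilon^*\le\delta_J+B^{-1}\sum_{j\le J}N_j(4\delta_j,c)\mathbf 1\{\delta_j>0\}$. Its mean is $O\big(1/T+\log^2T/(\sigma B)\big)$. ∎

Theorems 2(a) and 4 match for every budget. Choosing $B$ to solve $B=T\rho_{\mathcal F}(B)$ gives the minimax rates. This solution lies in $[\sqrt T,T]$, because $1/B\le\rho_{\mathcal F}(B)\le1$.

**Corollary 1 (Minimax Regret).** *For $L,\kappa$ as in Theorem 2, the value of $\inf_\pi\sup_{f\in\mathcal F}\bar R^\pi(f)$ is, up to logarithmic factors,*
$$\begin{aligned}
&\min\{T^{2/3},\ T^{3/5}\sigma^{-1/5}\}&&\text{for }\mathcal M,\\
&\min\{T^{2/3},\ \sqrt{T/\sigma}\}&&\text{for }\mathcal V,\\
&\min\Big\{T^{\frac{\beta+d}{2\beta+d}},\ \big(T^{1+z}\sigma^{-d/2}\big)^{\frac1{2+z}}\Big\}&&\text{for }\mathcal H_\beta,\ 1\le\beta\le2.
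\end{aligned}$$
*For fixed $\sigma$ and any $\beta\ge2$, it is $\widetilde\Theta(\sqrt T)$ on $\mathcal H_\beta$.*

Choosing $B=\sqrt T$ gives the adaptive result.

**Corollary 2 (Unknown Smoothness).** *Fix $\sigma$. The policy `BSP`$(\sqrt T)$ has cost-averaged regret*

- *$\widetilde O(\sqrt T)$ on $\mathcal V$ and on every $\mathcal H_\beta$ with $\beta\ge2$;*
- *$\widetilde O\big(T^{1-\frac1{2+2z}}\big)$ on $\mathcal H_\beta$ for $1\le\beta<2$;*
- *$\widetilde O(T^{2/3})$ on $\mathcal M$.*

*For $L,\kappa$ as in Theorem 2, no policy with regret $\widetilde O(\sqrt T)$ on $\mathcal H_2$ improves any of these exponents.*

The classical exponent for known $\beta$ is $1-\frac1{2+d/\beta}$. For $1<\beta\le2$ we have $2z<d/\beta$, and for $\beta>2$ the classical exponent exceeds $1/2$. So for every $\beta>1$ and every $d$, a generic cost gains more than ignorance of $\beta$ loses.

The result also has an almost-everywhere form. Fix $f$ in $\mathcal H_2$ or $\mathcal V$, and restart the policy on horizons $2^k$, with regrets $R_k(c)$. For a large enough constant $b$, the series $\sum_kR_k(c)/(2^{k/2}k^b)$ has finite mean. Hence, for almost every cost, the regret is $\widetilde O(\sqrt T)$ at all horizons, with a constant that depends on $f$ and the cost.

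## 6 CONCLUSION

For smooth demand, both the nonparametric regret rate and the impossibility of adaptation come from a small set of costs. At a generic cost, two derivatives give $\sqrt T$ regret without concavity, a unique optimum or self-similarity. For one product with no regularity at all, the exponent falls from $2/3$ to $3/5$.

These guarantees do not apply to a prescribed cost such as exactly zero, where the classical lower bounds stand. Our constants may grow quickly with $d$. We have not determined the best dependence on $\sigma$ for $\beta>2$, or the rates for several products without responsiveness.

## References

- Auer, P., Ortner, R., and Szepesvári, C. (2007). Improved rates for the stochastic continuum-armed bandit problem. *COLT*.
- Bartlett, P., Gabillon, V., and Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*.
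- Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*.
- Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.
- Bull, A. (2015). Adaptive-treed bandits. *Bernoulli*.
- Cai, T. T. and Pu, H. (2022). Stochastic continuum-armed bandits with additive models: Minimax regrets and adaptive algorithm. *Annals of Statistics*.
- Chai, J., Duan, Y., Fan, J., and Wang, K. (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.
- Combes, R. and Proutière, A. (2014). Unimodal bandits without smoothness. arXiv:1406.7447.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Gong, X. and Zhang, J. (2025). Parameter-adaptive dynamic pricing. arXiv:2503.00929.
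- Gong, X., Zhang, Z., Miao, Z., and Zhang, J. (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
- Gur, Y., Momeni, A., and Wager, S. (2022). Smoothness-adaptive contextual bandits. *Operations Research*.
- Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*.
- Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *GAFA*.
- Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.
- Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
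- Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
- Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.
- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *JACM*.
- Wang, Y., Chen, B., and Simchi-Levi, D. (2021). Multimodal dynamic pricing. *Management Science*.
- Ye, Z. and Jiang, H. (2023). Smoothness-adaptive dynamic pricing with nonparametric demand learning. arXiv:2310.07558.

# Supplementary Materials

## A PROOFS ON RESPONSIVENESS AND LOWER BOUNDS

### A.1 Proof of Lemma 1

Part (b) is immediate.

For (a), put $m=p-c$ and $m'=p'-c$, both in $[0,1]$. Then
$$mm'\big(f(p)-f(p')\big)=V(c)(p'-p)-m'\Delta_c(p)+m\Delta_c(p').$$
Since $V(c)\ge p_{\min}f(p_{\min})/2\ge\kappa$, inequality (1) follows.

For (c), give the options $i=0,\dots,d$ distinct ranks $k_i\in\{0,\dots,d\}$ in increasing order of $p_i'-p_i$. A customer who chooses $i$ at $p$ and $i'\ne i$ at $p'$ has $p'_{i'}-p_{i'}<p_i'-p_i$. The inequality is strict because ties follow a fixed order. Every switch therefore lowers the rank, so the probability $s$ of a switch satisfies
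$$s\le\sum_{i=1}^d(k_i-k_0)\big(f_i(p)-f_i(p')\big)\le d^2\|f(p)-f(p')\|.$$

A customer who chooses $i$ at both vectors also chooses $i$ at their coordinatewise maximum $p\vee p'$. Hence
$$V(c)\ge r_c(p\vee p')\ge r_c(p)+\sum_{i=1}^d(p_i'-p_i)_+f_i(p)-s.$$
It follows that $d^2\kappa(p_i'-p_i)_+\le\Delta_c(p)+s$ for each $i$. Exchanging $p$ and $p'$ gives (1). ∎

### A.2 Proof of Theorem 2(a)

In both lower bounds, one customer arrives per period and buys product $i$ with probability $f_i(p)$. All $d+1$ outcome probabilities will be bounded below by a constant. The one-period Kullback–Leibler divergence between models $f$ and $g$ is then $O(\|f(p)-g(p)\|^2)$.

**The smooth instance.** Let $\epsilon$ be at most a small constant, and put $s=\max(\sigma,\epsilon)\le p_{\min}/2$. Define
$$\psi(x)=\frac{s(x-p_{\min})}{w},\qquad \varphi(x)=\frac1{4d}\exp\Big(-\int_{p_{\min}}^x\frac{dy}{y-\psi(y)}\Big),\qquad f_i^0(p)=\varphi(p_i).$$
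Since $y-\psi(y)\in[p_{\min}/2,1]$, we have $\varphi\asymp1$ and $-\varphi'\asymp1$. Each derivative of $\varphi$ is bounded uniformly in $s$. Moreover,
$$\frac{d}{dx}\big[(x-c_i)\varphi(x)\big]=\varphi'(x)\big(\psi(x)-c_i\big).$$
The optimal price $p_c$ thus has coordinates $p_{\min}+wc_i/s$, and the gap under $f^0$ satisfies
$$\Delta_c^0(p)\asymp s\|p-p_c\|^2.\tag{3}$$

**The perturbed instances.** Let $n=\lceil\sqrt{s/\epsilon}\,\rceil$ and $\ell=w/n$, so that $s\ell^2\asymp\epsilon$. Divide $\mathcal P$ into $n^d$ blocks of side $\ell$. Divide each block into $m^d$ cells of side $h=\ell/m$, where $m\ge8$ is chosen below. For $u\in\{1,\dots,m\}^d$, let $E_u$ be the union over all blocks of the open cell in position $u$.

Fix a smooth bump with values in $[0,1]$, maximum one, and compact support in the open unit cube. Obtain $f^u$ from $f^0$ by adding to its first coordinate a rescaled bump of height $A\epsilon$ on each cell of $E_u$.

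By (3), $\Delta_c^0\lesssim\epsilon$ on the block containing $p_c$. Margins are at least $p_{\min}/2$. So for a large enough constant $A$, the bump in that block raises the optimal profit by at least $\epsilon$. Thus, for every $c$ and $u$,
$$\Delta_c^u(p)\ge\epsilon\quad\text{for all }p\notin E_u.\tag{4}$$

**The testing argument.** We claim that, for a small constant $a_1$,
$$\bar R^\pi(f^0)\le a_1m^d/\epsilon\quad\Longrightarrow\quad\max_u\bar R^\pi(f^u)\ge T\epsilon/8.\tag{5}$$

By Markov's inequality, at least half the costs satisfy $R^\pi(f^0,c)\le2a_1m^d/\epsilon$. Fix such a cost. Call $u$ *distant* if $E_u$ is at distance at least $\ell/8$ from $p_c$. In the first coordinate, an interval of length $\ell/4$ meets at most $m/4+2\le m/2$ cell positions. So at least half the indices are distant.

Let $T_u$ count the periods with $p_t\in E_u$. By (3), $\Delta_c^0\gtrsim\epsilon$ on every distant $E_u$. These sets are disjoint, so
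$$\sum_{u\text{ distant}}\mathrm{KL}(\mathbb P_c^0\,\|\,\mathbb P_c^u)\lesssim\epsilon^2\sum_{u\text{ distant}}\mathbb E_c^0T_u\lesssim\epsilon R^\pi(f^0,c)\le2a_1m^d.$$
Choose $a_1$ so that the average divergence over distant $u$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

There are at least four distant indices, so the average of $\mathbb E_c^0T_u$ over them is at most $T/4$. The average of $\mathbb E_c^uT_u$ is therefore at most $T/2$. By (4), the average of $R^\pi(f^u,c)$ over distant $u$ is at least $T\epsilon/2$. Averaging over all $u$ and all $c$ proves (5).

**Choice of parameters.** Suppose $\epsilon\le a_2h$ for a small constant $a_2$. Then the perturbation has Lipschitz constant at most $\frac12\min|\varphi'|$. Hence $f^u$ is responsive by Lemma 1(b), and it is decreasing when $d=1$. Its $\beta$-Hölder norm is $O(1+\epsilon/h^\beta)$. When $d=1$, its derivative has variation $O(1+n\epsilon/h)$.

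If $m=8$, then $h\gtrsim\sqrt\epsilon$ and $n\epsilon/h\asymp s$. All these requirements then hold for small $\epsilon$ and $\beta\le2$.

For $\mathcal H_\beta$, and for $\mathcal M$ with $d=\beta=1$, take $m=\max\{8,\lfloor a_2\ell\epsilon^{-1/\beta}\rfloor\}$. If $m>8$, then $h\ge\epsilon^{1/\beta}/a_2$. So $f^u\in\mathcal F$ in either case, and
$$m^d/\epsilon\gtrsim\min\{\epsilon^{-1-d/\beta},\ \sigma^{-d/2}\epsilon^{-1-z}\}.$$

For $\mathcal V$, take $m=\max\{8,\lfloor a_2\ell/(n\epsilon)\rfloor\}$. If $m>8$, then $h\ge n\epsilon/a_2$. So $f^u\in\mathcal V$, and
$$m/\epsilon\gtrsim\min\{\epsilon^{-2},\ (\sigma\epsilon)^{-1}\}.$$

In each case set $\epsilon=a_3\rho_{\mathcal F}(B)$. For a small enough constant $a_3$, we have $a_1m^d/\epsilon\ge B$, and (5) gives the result. ∎

The testing argument treats each cost separately, so it also applies at $c=0$ with $n=1$. This shows that the classical lower bounds in the table persist within our classes.

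### A.3 Proof of Theorem 2(b)

We adapt the uninformative-price argument of Broder and Rusmevichientong (2012) to a prior that does not depend on $c$.

Let $b_0=1/(8d)$ and $\theta_0=1+p_{\min}$. Set $f_1(p)=b(\theta-p_1)$ and $f_i(p)=b_0(\theta_0-p_i)$ for $i>1$. Let $(b,\theta)$ range over a small fixed box $\Omega$ centered at $(b_0,\theta_0)$. These functions lie in $\mathcal H_\beta$.

Fix $c$. The optimal first price $x=(\theta+c_1)/2$ is interior, and $\Delta_c(p)\ge b(p_1-x)^2$. With $\eta=T^{-1/4}$, put
$$\theta'=\theta+\eta,\qquad b'=b\,\frac{\theta-x}{\theta'-x}.$$
For large $T$, this map sends the concentric half-size box injectively into $\Omega$, with Jacobian in $[1/2,1]$.

Let $R$ and $R'$ be the regrets at $(b,\theta)$ and $(b',\theta')$. The two demand lines cross at $x$ and differ by $O(\eta|p_1-x|)$. The divergence between the laws of the history is therefore $O(\eta^2R)$.

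The two optimal prices differ by $\eta/2$. Consider the event that at least half the posted first prices lie within $\eta/4$ of $x$. The Bretagnolle–Huber inequality, $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$, applied to this event gives
$$R+R'\gtrsim T\eta^2e^{-O(\eta^2R)}.$$
Whether or not $R\ge\sqrt T$, it follows that $R+R'\gtrsim\sqrt T$.

Integrating over the half-size box shows that the average regret over $\Omega$ is $\gtrsim\sqrt T$ at every cost. Averaging over $c$ completes the proof. ∎

## B PROOF OF THE SEARCH GUARANTEE

Let $\mathcal E$ be the event that every completed batch of $n_i$ periods estimates its mean profit to within $\epsilon_i$. There are at most $T$ batches, so the Azuma–Hoeffding inequality gives $\mathbb P(\mathcal E^c)\le2T^{-3}$. The complement contributes $O(1)$ to the regret. We work on $\mathcal E$ and write $\Delta=\Delta_c$.

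**Lemma 2.** *Consider `Race`$(S_0,k)$ and let $g=\min_{S_0}\Delta$.*

*(a) Every $p\in S_i$ has $\Delta(p)\le g+12\epsilon_i$.*

*(b) If the returned values satisfy $\hat r(p)\ge\hat r(p')$, then $\Delta(p)\le4\max\{\epsilon_k,\Delta(p')\}$.*

*Proof.* A best price in $S_0$ is never removed. A price that survives stage $i-1$ therefore has gap at most $g+6\epsilon_{i-1}$. This proves (a) for $i\ge1$, and the case $i=0$ is trivial.

A price removed at stage $i$ has gap greater than $2\epsilon_i$. Hence every returned value satisfies
$$|\hat r(p)-r_c(p)|\le\max\{\epsilon_k,\Delta(p)/2\}.$$
Put $\eta=\max\{\epsilon_k,\Delta(p')\}$. Then $V(c)-\hat r(p')\le2\eta$. If $\Delta(p)\ge2\epsilon_k$, it follows that $\Delta(p)/2\le V(c)-\hat r(p)\le2\eta$. Otherwise $\Delta(p)<2\eta$. ∎

*Proof of Theorem 3.* We first show that a completed phase $k$ with $\epsilon_k>\epsilon^*$ adds to $I$ a price with gap at most $4\epsilon_k$.

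Since $K$ is nonincreasing in $\epsilon$, we have $K(\epsilon_k,c)\le B\epsilon_k$. Let $j_0\le J$ be the first index with $\delta_{j_0}\le\epsilon_k$. We have $p^0\in A_0$. Suppose $p^j\in A_j$ for some $j<j_0$. By Lemma 2(b), every price of $A_j$ ranked at least as high as $p^j$ has gap at most $4\delta_j$. There are at most $K(\epsilon_k,c)\le B\epsilon_k$ such prices. So $p^j$ is kept and $p^{j+1}\in A_{j+1}$.

By induction $p^{j_0}\in A_{j_0}$. By Lemma 2(b), the winner of that race has gap at most $4\epsilon_k$, as claimed.

Prices are never deleted from $I$. Every race in phase $k$ therefore has
$$g\le8\max\{\epsilon_k,\epsilon^*\}.\tag{6}$$
To see this, apply the claim to the last earlier phase whose accuracy parameter exceeds $\epsilon^*$. If there is none, then $k=0$ or $\epsilon^*\ge1$, and (6) is trivial.

If phase $k\ge1$ starts, then $n_{k-1}\le T$. Thus $\epsilon_k\ge1/(2\sqrt T)$ and $B\epsilon_k\ge1/2$. There are $O(\log^2T)$ races in total, so a race in phase $k$ has $O(B\epsilon_k\log^2T)$ entrants. Its length $\tau$ is $O(B\epsilon_k^{-1}\log^3T)$. By Lemma 2(a) and (6), its regret is at most
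$$g\tau+12|S_0|\sum_{i\le k}n_i\epsilon_i\le8\epsilon^*\tau+O(B\log^3T).$$
This also holds for a race cut short by the horizon. The lengths sum to $T$, so summing over the races proves the theorem. ∎
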